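# A Short Proof of the Price of Anarchy Bound for Scheduling Without Money

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the assignment of a task to one of $n\ge2$ selfish machines, without payments, when the chosen machine must run for the longer of her true and declared times. Giannakopoulos, Koutsoupias and Kyropoulou designed a randomized algorithm for this problem, with parameters $L>2(n-1)$ and $c>1$, and proved that its pure Price of Anarchy is at most $1+(n-1)/L$. We give a short proof of their theorem, for the same algorithm and the same range of parameters. It rests on one inequality, applied first to a machine that receives the task with probability at least $1/n$ and then to the others. We also verify that pure equilibria always exist and that the bound is tight for this algorithm.

## 1 Introduction

We study the problem of minimizing the makespan on unrelated machines whose execution times are private. Each machine wants to work as little as possible and may lie to that end. In the formulation of Nisan and Ronen [6], the designer can pay the machines to tell the truth. Even then, the best approximation ratio of a deterministic truthful mechanism is the number $n$ of machines, as shown by Christodoulou, Koutsoupias and Kovács [1].

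Koutsoupias [4] removed the payments and assumed instead that machines are *bound by their declarations*: a machine that exaggerates her time for a task, and then receives it, must spend the exaggerated time. For one task, he showed that the best ratio of a mechanism that is truthful in expectation is $(n+1)/2$. Zhang [7] later analysed his mechanism on random instances.

One can also give up truthfulness and judge an algorithm by its worst equilibrium, that is, by its *Price of Anarchy* [5]; see [2] for this approach in scheduling with payments. Giannakopoulos, Koutsoupias and Kyropoulou [3] showed that, in the model of [4], this removes almost all of the loss for one task. Their main theorem bounds the pure Price of Anarchy of an explicit algorithm $\mathcal A_{L,c}$ by $1+(n-1)/L$, for all $n\ge2$, $L>2(n-1)$ and $c>1$.

Their proof [3, Appendix A] is the only earlier one that we know of. It determines the shape of an equilibrium through five claims, which together examine nine cases of profitable deviation. It shows in turn that the two lowest bid values are far apart, that the higher bidders do not underbid, and that the lowest bid is unique. It then derives a formula with two branches for that bid, and finally shows that the lowest bidder is a fastest machine.

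**Our Results.** We reprove this theorem without that case analysis (Section 3.1). Two changes make this possible. First, we bound the equilibrium cost of every machine by letting her undercut her competitors by a factor of almost $c$. This bound does not depend on ties or gaps among their bids. Second, we start from a machine with a large *allocation probability*, instead of one with the lowest bid. For such a machine, the bound forces both her bid and her true time to be more than a factor $c$ below all other bids. This one step excludes ties for the lowest bid, a close second bid, and the second branch of the formula. The same bound, applied to the other machines, shows that she is fastest.

The algorithm and the individual cost computations are due to [3]. Undercutting is used there in particular configurations (Claims 5 and 9), our Claim 2 is the monotonicity computation in their Claim 8, and the cost of a high bidder is computed in their Claim 6. Our contribution is the shorter route described above. Everything we use is proved below.

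In Section 3.2 we construct pure equilibria, which also show that the single-task bound is tight. The profile proposed for existence in [3] needs a small correction, explained in Appendix A. We then recover the guarantee of [3] for many tasks. The separate results of [3] on lower bounds, truthful mechanisms and the Price of Stability are not treated here.

## 2 Model and Notation

There are $n\ge2$ machines and, until the end of Section 3, one task. Machine $i$ has a true execution time $t_i\ge0$ and submits a *bid* $b_i\ge0$. An algorithm maps the bids $\mathbf b$ to allocation probabilities $a_i=a_i(\mathbf b)$ that sum to $1$. The expected cost of machine $i$ and the expected makespan are
$$
C_i(\mathbf b)=a_i\max\{b_i,t_i\}
\qquad\text{and}\qquad
\mathcal M(\mathbf b)=\sum_{i=1}^n C_i(\mathbf b).
$$
The optimal makespan is $\mathrm{OPT}=\min_i t_i$.

We write $(x,\mathbf b_{-i})$ for the profile in which $b_i$ is replaced by $x$. A profile $\mathbf b$ is an *equilibrium* if $C_i(\mathbf b)\le C_i(x,\mathbf b_{-i})$ for all $i$ and all $x\ge0$. Thus all our equilibria are pure. The *pure Price of Anarchy* is the least $\rho$ such that $\mathcal M(\mathbf b)\le\rho\cdot\mathrm{OPT}$ at every equilibrium of every instance.

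Finally, the lowest bid among the competitors of machine $i$ is denoted by
$$
\mu_i=\min_{k\ne i}b_k .
$$

## 3 Price of Anarchy

Fix $L>2(n-1)$ and $c>1$, and note that $L>n$. Let $b_{\min}$ be the lowest bid. If the bids are not all equal, let $b_{\sec}$ be the next distinct value. Let $N_{\min}$ and $N_{\sec}$ be the sets of machines bidding these two values. Figure 1 gives the algorithm.

> **(R1)** If all bids are equal, every machine gets probability $1/n$.
>
> **(R2)** If $b_{\min}<b_{\sec}<c\,b_{\min}$, the machines of $N_{\min}$ share probability $1/L$ equally, and those of $N_{\sec}$ share $1-1/L$ equally. All others get $0$.
>
> **(R3)** If $b_{\sec}\ge c\,b_{\min}$, every machine $k\notin N_{\min}$ gets probability $b_{\min}/(Lb_k)$. The machines of $N_{\min}$ share the remainder equally.

*Figure 1: The algorithm $\mathcal A_{L,c}$ of [3].*

### 3.1 The Upper Bound

**Theorem 1** ([3, Theorem 2]). *For one task, $n\ge2$ machines, $L>2(n-1)$ and $c>1$, every equilibrium $\mathbf b$ of $\mathcal A_{L,c}$ satisfies*
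$$
\mathcal M(\mathbf b)\le\Big(1+\frac{n-1}{L}\Big)\mathrm{OPT}.
$$

The proof uses one observation about (R2) and one about (R3).

**Claim 1.** *At an equilibrium $\mathbf b$, every machine $i$ satisfies*
$$
L\cdot C_i(\mathbf b)\le\max\{t_i,\ \mu_i/c\}. \tag{1}
$$
*If $\mu_i=0$, then $C_i(\mathbf b)=0$.*

*Proof.* If $\mu_i=0$, any positive bid gives her probability $0$ by (R3). Otherwise, any bid $x\in(\mu_i/c,\mu_i)$ makes her the only lowest bidder under (R2), at cost $\max\{t_i,x\}/L$. Let $x$ decrease to $\mu_i/c$. ∎

**Claim 2.** *Fix bids $\mathbf b_{-i}$ with $t_i<\mu_i/c$. Then $t_i$ is the unique best bid of machine $i$ in $[0,\mu_i/c]$.*

*Proof.* A bid $x$ in this interval makes her the only lowest bidder under (R3). Her cost is
$$
(1-sx)\max\{x,t_i\},\qquad\text{where } s=\sum_{k\ne i}\frac1{Lb_k}>0 .
$$
This strictly decreases up to $x=t_i$. Beyond that point its derivative is $1-2sx$, which is positive because $sx\le(n-1)/L<1/2$. ∎

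*Proof of Theorem 1.* Choose a machine $w$ with $a_w\ge1/n>1/L$, and put $T=\max\{b_w,t_w\}$. If $T=0$, then her cost is zero, and by Claim 1 so are all other costs. So assume $T>0$. By (1),
$$
T<La_wT=L\cdot C_w(\mathbf b)\le\max\{t_w,\ \mu_w/c\}.
$$
Since $t_w\le T$, this forces $T<\mu_w/c$. Hence all other bids exceed $cT$, and Claim 2 gives $b_w=t_w=T$.

Now take $k\ne w$. Every bid $x\ge cT$ of machine $k$, including her current one, falls under (R3) and costs her
$$
\frac TL\max\Big\{1,\frac{t_k}{x}\Big\}.
$$
The minimum over these bids is $T/L$, so $C_k(\mathbf b)=T/L$. As $\mu_k=T$, inequality (1) reads $T\le\max\{t_k,T/c\}$, which forces $T\le t_k$. Therefore $T=\mathrm{OPT}$, and
$$
\mathcal M(\mathbf b)=a_wT+(n-1)\frac TL\le\Big(1+\frac{n-1}L\Big)\mathrm{OPT}. \qquad ∎
$$

### 3.2 Existence of Equilibria

We next show that Theorem 1 is never vacuous and that its constant cannot be lowered.

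**Theorem 2.** *Under the assumptions of Theorem 1, let $w$ be a fastest machine and let $B>cL\max_k t_k$. The profile $\mathbf b$ in which $w$ bids $t_w$ and all others bid $B$ is an equilibrium. Moreover, the pure Price of Anarchy of $\mathcal A_{L,c}$ for one task is exactly $1+(n-1)/L$.*

*Proof.* Put $T=t_w$. By (R3),
$$
C_w(\mathbf b)=\Big(1-\frac{(n-1)T}{LB}\Big)T,
\qquad
C_k(\mathbf b)=\frac TL\quad(k\ne w). \tag{2}
$$
If $T=0$, all costs vanish and $\mathbf b$ is an equilibrium. Assume $T>0$, and let a machine $i$ deviate to $x$. Each of her competitors bids either exactly $\mu_i$ or more than $c\mu_i$.

If $x\ge c\mu_i$, then (R3) applies and her cost is at least $\mu_i/L$. If $x<c\mu_i$, she receives probability at least $1/L$. Indeed, if (R2) applies, she is the only member of $N_{\min}$ or of $N_{\sec}$. If (R1) or (R3) applies, she belongs to $N_{\min}$ and gets at least $1/n$, because every machine outside $N_{\min}$ gets less than $1/n$. Thus for every $x$,
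$$
C_i(x,\mathbf b_{-i})\ge\frac1L\min\big\{\mu_i,\ \max\{x,t_i\}\big\}.
$$
For $i\ne w$, the right side equals $T/L=C_i(\mathbf b)$. For $i=w$ and $x>B/c$, it is at least $B/(cL)>T\ge C_w(\mathbf b)$. Claim 2 covers $i=w$ and $x\le B/c$. Hence $\mathbf b$ is an equilibrium.

Finally, for $T>0$, equation (2) gives $\mathcal M(\mathbf b)/T\to1+(n-1)/L$ as $B\to\infty$. This matches Theorem 1. ∎

**Multiple Tasks.** The extension in [3] now follows by the argument given there. Suppose that machine $i$ needs time $t_{i,j}$ for task $j$, and run $\mathcal A_{L,c}$ independently on each task, still with $L>2(n-1)$ and $c>1$. A machine's cost is her expected total load, and $\mathcal M$ is the expected maximum load.

Costs add over tasks, so a profile is an equilibrium exactly when it is one for each task. Equilibria therefore exist by Theorem 2. The maximum load is at most the total load, so by Theorem 1 every equilibrium satisfies
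$$
\mathcal M(\mathbf b)\le\sum_iC_i(\mathbf b)
\le\Big(1+\frac{n-1}L\Big)\sum_j\min_i t_{i,j}
\le n\Big(1+\frac{n-1}L\Big)\mathrm{OPT}.
$$
The last step holds because an optimal schedule has total load at least $\sum_j\min_i t_{i,j}$ and at most $n\cdot\mathrm{OPT}$.

## A The Equilibrium Proposed in [3]

At the end of [3, Appendix A], the suggested equilibrium has a fastest machine $w$ bid $t_w$ and each other machine $k$ bid $\max\{Lc\,t_w,\ t_k\}$. This can fail when two of the high bids are distinct but close.

Take $n=3$, $L=5$, $c=2$ and $\mathbf t=(1,10,11)$. The suggested bids are $(1,10,11)$, at which machine $1$ has positive cost. If she bids $12$ instead, then (R2) splits the task between the other two machines and her cost drops to $0$.

Theorem 2 avoids this by making all the high bids equal. The existence statement and the Price of Anarchy bound of [3] are unaffected.
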